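\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\err}{\mathrm{err}}

\title{Stable Coalitions under Size-Weighted Model Averaging:\\ Personalized and Shared}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging combines local models with weights proportional to the sizes of the local data sets.
When the parties have different distributions, a group of them may do better by leaving and averaging on its own.
In this paper, we determine whether the parties can always be divided into coalitions that no group wants to leave, that is, whether the model-sharing games of Donahue and Kleinberg have a non-empty core.
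Earlier existence results allow only two data sizes, or require all sizes to lie on one side of a threshold.
If each party may interpolate between its coalition's model and its own, we prove that the core is non-empty for arbitrary sizes, and we find a core partition in cubic time.
This remains true when noise is added to the aggregate for privacy.
If all members must use the same model, we prove that the core is non-empty for any two sizes, but that it can be empty with five parties, and that deciding emptiness is NP-hard.
\end{abstract}

\section{Introduction}
Federated learning has become a common way for hospitals, companies and devices to train a model without pooling their records.
Its standard aggregation rule gives each party a weight proportional to its number of samples \citep{mcmahan}.
Averaging reduces variance, but it adds bias when the parties' distributions differ.
A party with little data and a party with much data may therefore disagree about who should take part.

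To study this conflict, \citet{dka} introduced model-sharing games.
The parties form coalitions, each coalition computes its size-weighted average, and each party pays the expected squared error on its own distribution.
A partition is in the \emph{core} if no group can lower the error of all its members by forming a new coalition.
If the core is empty, every arrangement of the parties is abandoned by some group.

There are two basic ways to use the average.
In the \emph{shared} model, every member uses it unchanged.
In the \emph{personalized} model, every member interpolates between the average and its local model.
Donahue and Kleinberg call these uniform and coarse-grained federation.
In both, only one aggregate per coalition has to be released.

Real federations contain data sets of many sizes, but the known existence results cover only the special cases in Table~\ref{tab:compare}.
To our knowledge, non-emptiness of the core for arbitrary sizes has been open in both models, and in the shared model it has been open even for two sizes.

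\begin{table}[t]
\centering
\caption{Existence of stable partitions under size-weighted averaging. The threshold $\mu/\sigma^2$ is the ratio of sampling variance to heterogeneity.}\smallskip
\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
 & Model & Data sizes & Result\\
\midrule
\citet{dka} & personalized & two values & core non-empty\\
\citet{dka} & shared & two values & individual stability\\
\citet{dka,dkb} & shared & on one side of $\mu/\sigma^2$ & core non-empty\\
\midrule
Theorem~\ref{thm:pers} & personalized & arbitrary & core non-empty, cubic time\\
Theorem~\ref{thm:two} & shared & two values & core non-empty\\
Theorem~\ref{thm:empty} & shared & four values & core can be empty\\
Theorem~\ref{thm:hard} & shared & arbitrary & emptiness is NP-hard\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we settle these questions.
For the personalized model, we give an algorithm that sorts the parties by size and cuts the list into intervals, and we prove that no coalition, consecutive or not, blocks the result.
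For the shared model, we prove existence for two sizes, give a five-party instance with an empty core, and show that recognizing such instances is NP-hard.
Thus one interpolation weight per party is enough to guarantee a stable federation, and without it there may be none.

Section 2 reviews earlier work.
Section 3 defines the games and treats the personalized model.
Section 4 treats the shared model, Section 5 works through two examples, and Section 6 concludes.

\section{Related Work}
We begin with coalition formation in federated learning and then turn to the tools from hedonic games that we use.

\subsection{Coalitions in Federated Learning}
\citet{dka} derived the errors of the shared and personalized models for mean estimation, and studied linear regression as well.
For two sizes, they found a core partition in the personalized model.
In the shared model, with one size on each side of the threshold, they found a partition that resists moves by single parties, and showed that a group can block it.
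They also considered a third model in which each party chooses its own weight for every local model.
There, additional members can be ignored, so the coalition of all parties is stable, but one common aggregate no longer suffices.

\citet{dkb} considered the shared model with arbitrary sizes.
They computed a partition of minimum weighted error and bounded the cost of individually stable partitions by $9$ times that minimum.
This bound does not assert that stable partitions exist.

Other work changes the game.
\citet{blum} let parties choose how much data to contribute, and \citet{bassily} let them choose privacy levels.
\citet{chaudhury} use a core condition as a fairness criterion for one global model.
\citet{hasan} studies coalitions whose surplus is divided among the members.
In our setting there are no payments, and preferences are fixed by the estimation error.

\subsection{Hedonic Games}
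In a hedonic game, a party's payoff depends only on the members of its coalition \citep{banerjee,bj}.
The core can be empty, as in the three-way cycle of the roommates problem \citep{gs}, and deciding this is hard in general \citep{ballester}.
Those constructions choose the preferences freely.
Here, each party is described by one number and all preferences come from one formula.
Our negative results realize a roommates cycle within this formula.

On the positive side, stable outcomes exist when only consecutive parties on a line may form coalitions \citep{gw}, and more generally when coalitions must be connected in a tree \citep{demange,ie}.
\citet{bj} give a related sufficient condition, weak consecutiveness, for unrestricted games.
The backward recursion in our algorithm is Demange's construction for a path.
Our contribution is to prove that, under personalized size-weighted averaging, its output also resists all non-consecutive coalitions.
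As Table~\ref{tab:compare} shows, this removes every restriction on the sizes.

\section{SIP: Stable Interval Partition for Personalized Averaging}
This section defines the two games, presents the algorithm SIP and proves its stability.

There are $m$ parties, and party $j$ holds $n_j$ samples.
Its true parameter $\theta_j\in\mathbb R^p$ is drawn from a common prior with $\mathbb E\|\theta_j-\mathbb E\theta_j\|^2=\sigma^2>0$.
Its local model $\hat\theta_j$ satisfies $\mathbb E[\hat\theta_j\mid\theta_j]=\theta_j$ and $\mathbb E\|\hat\theta_j-\theta_j\|^2=\mu/n_j$, where $\mu>0$.
The pairs $(\theta_j,\hat\theta_j)$ are independent, and $\mu$, $\sigma^2$ and the sizes are public.
The error of a model $\theta$ for party $j$ is $\mathbb E\|\theta-\theta_j\|^2/\sigma^2$.
We normalize the sizes and write
\[
x_j=\frac{n_j\sigma^2}{\mu},\qquad N_C=\sum_{i\in C}x_i,\qquad Q_C=\sum_{i\in C}x_i^2 .
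\]
A party that stays alone has error $1/x_j$.
We abbreviate $C\cup\{i\}$ and $C\setminus\{i\}$ by $C+i$ and $C-i$.

\begin{Def}
A non-empty set $B$ \emph{blocks} a partition of the parties if every member of $B$ has strictly smaller error in $B$ than in its current coalition.
The \emph{core} is the set of partitions that no set blocks.
A partition is \emph{individually stable} if no party can strictly lower its error by leaving to be alone, or by joining another coalition without raising the error of any member of that coalition.
\end{Def}

\subsection{Shared Model}
All members of $C$ use $\hat\theta_C=\sum_{i\in C}(x_i/N_C)\hat\theta_i$.
Sampling contributes $\sum_{i\in C}(x_i/N_C)^2/x_i=1/N_C$ to the error.
Adding the variance of $\sum_{i\in C}(x_i/N_C)\theta_i-\theta_j$ gives the formula of \citet{dka}:
\begin{equation}\label{eq:err}
\err_j(C)=\frac{N_C+(Q_C-x_j^2)+(N_C-x_j)^2}{N_C^2}=1+\frac{1-2x_j}{N_C}+\frac{Q_C}{N_C^2}.
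\end{equation}

\subsection{Personalized Model}
Here we also allow the aggregate to be perturbed:
\[
\hat\theta_C=\frac{\sum_{i\in C}n_i\hat\theta_i+z}{\sum_{i\in C}n_i},
\]
where $z$ is independent mean-zero noise whose law does not depend on $C$.
This is the natural form of noise for differential privacy.
If the local models are sample means, every record enters the numerator with coefficient one, so the required noise does not depend on how the records are divided.
\citet{kang} use this calibration for size-weighted gradients.
Put $\nu=\sigma^2\mathbb E\|z\|^2/\mu^2$. The game of Donahue and Kleinberg is the case $\nu=0$.

Party $j$ uses $\lambda\hat\theta_j+(1-\lambda)\hat\theta_C$, with the $\lambda\in[0,1]$ that minimizes its error.
Define
\[
R_T=\nu+N_T+Q_T,\qquad f(T)=N_T^2/R_T\quad(T\ne\emptyset),\qquad f(\emptyset)=0 .
\]
If $T=C-j$ is non-empty, the model of party $j$ is $\omega\hat\theta_j+(1-\omega)\hat\theta_T$ for some $\omega\in[x_j/N_C,1]$.
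Its error is $\omega^2/x_j+(1-\omega)^2V$, where $V=1+1/f(T)$.
The minimizer $\omega=x_j/(x_j+1/V)$ is in the allowed range because $1/V\le N_T$.
The resulting error is
\[
\left(x_j+\frac{f(C-j)}{1+f(C-j)}\right)^{-1},
\]
and this also holds for $C=\{j\}$.
So party $j$ ranks coalitions by the utility $u_j(C)=f(C-j)$.

Sort the parties so that $x_1\le\dots\le x_m$, and let $[j,r]=\{j,\dots,r\}$.
Algorithm~\ref{alg:sip} assigns a level $g_j$ to each party, from the largest to the smallest.
The level is the best utility that $j$ can obtain as the first member of an interval in which all other members reach their levels.

\begin{algorithm}[t]
\caption{Stable Interval Partition: SIP}\label{alg:sip}
\begin{algorithmic}[1]
\Require sizes $x_1\le\dots\le x_m$, noise level $\nu\ge0$
\For{$j=m,m-1,\dots,1$}
\State Call $[j,r]$ \emph{feasible} if $u_i([j,r])\ge g_i$ for all $j<i\le r$. \Comment{$[j,j]$ is feasible}
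\State Let $g_j$ be the maximum of $u_j([j,r])$ over feasible intervals $[j,r]$.
\State Let $[j,r_j]$ be the longest feasible interval attaining $g_j$.
\EndFor
\State $\pi\gets\emptyset$, $j\gets1$
\While{$j\le m$}
\State Add $[j,r_j]$ to $\pi$ and set $j\gets r_j+1$.
\EndWhile
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{The}\label{thm:pers}
In the personalized model, for all sizes and all $\nu\ge0$, Algorithm~\ref{alg:sip} returns a partition that is in the core and is individually stable.
It uses $O(m^3)$ arithmetic operations.
\end{The}

The proof rests on an exchange property.
If an outsider is no larger than the largest member of a coalition, then it can either join the coalition or replace that member, without harming anyone who remains.

\begin{Lem}\label{lem:exchange}
\emph{(a)} If $w\notin A$ and $x_w\le x_i$ for all $i\in A$, then $f(A+w)\ge f(A)$.

\emph{(b)} Let $|B|\ge2$, let $r$ be a member of $B$ of largest size, and let $w\notin B$ satisfy $x_w\le x_r$. Then at least one of the following holds:
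\begin{itemize}
\item[(i)] $f(B-i+w)\ge f(B-i)$ for every $i\in B$;
\item[(ii)] $f(B-r)>f(B)$, and $f(B-i-r+w)\ge f(B-i)$ for every $i\in B-r$.
\end{itemize}
\end{Lem}

\begin{proof}
For non-empty $A$ and $s>0$, define
\[
\Delta_s(A)=2R_A-N_A-s\left(N_A-\frac{R_A}{N_A}\right).
\]
Expanding gives $(N_A+s)^2R_A-N_A^2(R_A+s+s^2)=sN_A\Delta_s(A)$.
Hence adding a party of size $s$ to $A$ strictly decreases $f$ if and only if $\Delta_s(A)<0$.
From now on, $s=x_w$.

(a) The claim is trivial for $A=\emptyset$. Otherwise $R_A\ge N_A+Q_A\ge(1+s)N_A$, so $\Delta_s(A)\ge2R_A-(1+s)N_A>0$.

(b) For $i\in B-r$, put $T=B-i-r$, $M=N_T$ and $R=R_T$, so that $R\ge M\ge0$.
The value of $\Delta_s$ on $T$ together with one party of size $t>0$ is
\begin{equation}\label{eq:D}
D_i(t)=2R-M-s(2M-1)+t+2t^2+s\,\frac{R-M+M^2}{M+t}.
\end{equation}
Thus $D_i(x_r)=\Delta_s(B-i)$ and $D_i(x_i)=\Delta_s(B-r)$.
The last three terms of \eqref{eq:D} are non-negative and convex in $t$.
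So if $D_i(t)<0$ for some $t>0$, then
\begin{equation}\label{eq:K}
2R-M<s(2M-1),\qquad\text{and in particular}\qquad M>\tfrac12,\quad R-M<sM .
\end{equation}

Suppose that (i) fails. We first show that $\Delta_s(B-r)<0$.
This is immediate if (i) fails at $r$.
If it fails at $i\ne r$, then $D_i(x_r)<0$ and \eqref{eq:K} holds.
Formula \eqref{eq:D} then extends to $t=0$, and $R-M<x_rM$ gives
\[
D_i(x_r)-D_i(0)=x_r\left(1+2x_r-s\,\frac{R-M+M^2}{M(M+x_r)}\right)\ge x_r(1+2x_r-s)>0 .
\]
The convex function $D_i$ is therefore negative at both ends of $[0,x_r]$.
This interval contains $x_i$, so $\Delta_s(B-r)=D_i(x_i)<0$.

Now let $A=B-r$.
Since $2R_A-N_A>0$, the inequality $\Delta_s(A)<0$ forces $N_A>R_A/N_A$.
Hence $\Delta_{x_r}(A)\le\Delta_s(A)<0$, which means $f(B)<f(B-r)$.

Finally, take any $i\in B-r$. We have $D_i(x_i)<0$, so \eqref{eq:K} holds for this $i$.
The derivative of $h(t)=(M+t)^2/(R+t+t^2)$ has the sign of $2R-M-t(2M-1)$, which is negative for all $t\ge s$ by \eqref{eq:K}.
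Thus $f(B-i-r+w)=h(s)\ge h(x_r)=f(B-i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pers}]
Call a coalition $B$ \emph{satisfying} if $u_i(B)\ge g_i$ for all $i\in B$.
Each $[j,r_j]$ is satisfying, so every party $i$ has utility at least $g_i$ in the output $\pi$.

\emph{Step 1: $g_1\ge g_2\ge\dots\ge g_m$.}
Let $I=[j+1,r_{j+1}]$.
By Lemma~\ref{lem:exchange}(a), adding $j$ harms no member of $I$, so $I+j$ is feasible.
The same statement gives
\[
g_j\ge u_j(I+j)=f(I)\ge f(I\setminus\{j+1\})=g_{j+1}.
\]

\emph{Step 2: if $B$ is satisfying and $j=\min B$, there is a feasible interval $I$ starting at $j$ with $|I|\ge|B|$ and $u_j(I)\ge u_j(B)$.}
Let $r=\max B$, and call $w\notin B$ a gap if $j<w<r$.
If there is no gap, take $I=B$.
Otherwise, choose a gap $w$. Lemma~\ref{lem:exchange}(a) and Step 1 give
\[
f(B)\ge f(B-j)\ge g_j\ge g_w .
\]
Apply Lemma~\ref{lem:exchange}(b).
In case (i), let $B'=B+w$, so that $u_w(B')=f(B)\ge g_w$.
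In case (ii), let $B'=B-r+w$, so that $u_w(B')=f(B-r)>f(B)\ge g_w$.
In both cases, $u_i(B')\ge u_i(B)$ for all $i\in B\cap B'$.
So $B'$ is satisfying, has the same first member, is at least as large as $B$, and has fewer gaps.
Induction on the number of gaps proves the claim.

\emph{Step 3: stability.}
If $B$ blocks $\pi$, then $B$ is satisfying and $u_j(B)>g_j$ for $j=\min B$.
Step 2 contradicts the definition of $g_j$. Hence $\pi$ is in the core, and in particular no party prefers to be alone.

Suppose that $w$ strictly gains by joining $C=[j,r_j]\in\pi$ and that no member of $C$ loses.
Then $C+w$ is satisfying.
If $w<j$, Step 2 gives a feasible interval starting at $w$ with utility above $g_w$, which is impossible.
If $w>r_j$, Step 2 gives a feasible interval that starts at $j$, attains $g_j$ and is longer than $C$. This contradicts the choice of $r_j$.

With prefix sums of $x_i$ and $x_i^2$, each of the $O(m^2)$ intervals is tested in $O(m)$ operations.
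\end{proof}

\section{Theoretical Analysis of the Shared Model}
We first prove existence for two sizes, and then show that it fails for arbitrary sizes.
Throughout this section, errors are given by \eqref{eq:err}.
Define $\kappa_C=(N_C-Q_C)/N_C^2$, so that $\kappa_{\{j\}}=1/x_j-1$.

\begin{Lem}\label{lem:merge}
Let $A,B$ be disjoint non-empty sets, let $j\in A$, and put $t=N_B/(N_A+N_B)$. Then
\[
\err_j(A)-\err_j(A\cup B)=t^2(\kappa_A+\kappa_B)+\frac{2t}{N_A}\left(\frac{Q_A}{N_A}-x_j\right).
\]
In particular, the gain of $j$ from joining $B$, relative to being alone, has the sign of $\kappa_{\{j\}}+\kappa_B$.
\end{Lem}

\begin{proof}
By \eqref{eq:err}, $\err_j(C)=1+2(1-x_j)/N_C-\kappa_C$.
Also $\kappa_{A\cup B}=(1-t)^2\kappa_A+t^2\kappa_B$.
The difference of errors is therefore $2t(1-x_j)/N_A-2t\kappa_A+t^2(\kappa_A+\kappa_B)$.
Substitute $\kappa_A=(1-Q_A/N_A)/N_A$ in the middle term.
\end{proof}

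\subsection{Two Sizes}

\begin{The}\label{thm:two}
In the shared model, the core is non-empty whenever the sizes take at most two values.
\end{The}

\begin{proof}
Two cases are known \citep{dka,dkb}, and follow directly from Lemma~\ref{lem:merge}.
If all sizes are at least $1$, then every $\kappa_C\le0$, and the partition into singletons is in the core.
If all sizes are at most $1$, then every $\kappa_C\ge0$.
The smallest member $j$ of any set $A$ has $x_j\le Q_A/N_A$ and so weakly prefers the coalition of all parties, which is therefore in the core.

Now suppose there are $S\ge1$ small parties of size $x<1$ and $L\ge1$ large parties of size $y>1$.
Describe a coalition with $s\ge1$ small and $\ell$ large members by the pair $(u,\ell)$, where $u=sx/y$.
Put $U=Sx/y$ and $\rho=(y-1)/(1-x)$.
By \eqref{eq:err}, small and large members have errors $1+\frac{1-x}{y}E$ and $1-\frac{1-x}{y}G$ respectively, where
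\begin{equation}\label{eq:EG}
E(u,\ell)=\frac1{u+\ell}+\frac{(1+\rho)\ell}{(u+\ell)^2},\qquad
G(u,\ell)=\frac{\rho}{u+\ell}+\frac{(1+\rho)u}{(u+\ell)^2}.
\end{equation}
This coalition has $\kappa=\frac{1-x}{y}\cdot\frac{u-\rho\ell}{(u+\ell)^2}$, and a single large party has $\kappa=-\frac{1-x}{y}\rho$.
By Lemma~\ref{lem:merge}, a large party weakly prefers $(u,\ell+1)$ to being alone if and only if $u$ lies in
\[
J_\ell=\{u>0:\ \rho(u+\ell)^2-u+\rho\ell\le0\}.
\]
These sets are nested intervals, $J_0\supseteq J_1\supseteq\cdots$.
When $J_\ell$ is non-empty, its endpoints $\alpha_\ell\le\beta_\ell$ are the roots of the quadratic, so $\alpha_\ell+\beta_\ell=1/\rho-2\ell$.
Call $(u,\ell)$ \emph{viable} if $\ell=0$ or $u\in J_{\ell-1}$.
From \eqref{eq:EG} and Lemma~\ref{lem:merge},
\begin{equation}\label{eq:mono}
E\text{ is decreasing in }u,\qquad E(u,\ell+1)\le E(u,\ell)\ \text{ for }u\in J_\ell .
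\end{equation}
In both partitions constructed below, every large party is at least as well off as alone.
A blocking coalition must then contain a small party and be viable.

Let $k\le L$ be the largest integer for which $(U,k)$ is viable.
Let $\pi_1$ consist of a coalition $(U,k)$ and singletons.
We may assume that $\pi_1$ is blocked.
Call a viable coalition $(u,\ell)$ of the given parties \emph{improving} if $E(u,\ell)<E(U,k)$.
We claim that every improving coalition satisfies
\begin{equation}\label{eq:claim}
\ell=k+1,\qquad u+\ell>U+k,\qquad 0<U-u<\alpha_k .
\end{equation}

By \eqref{eq:mono}, $\ell>k$, and then \eqref{eq:EG} forces $u+\ell>U+k$.
Since $k<L$, we have $U\notin J_k$.
But $u\in J_{\ell-1}\subseteq J_k$ and $u\le U$, so $u\le\beta_k<U$.
Nesting gives $\alpha_{\ell-1}\ge\alpha_k$, and hence $\beta_{\ell-1}\le\beta_k-2(\ell-1-k)$. Therefore
\[
U+k<u+\ell<U-2(\ell-1-k)+\ell,
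\]
which implies $\ell=k+1$.
Moreover $k\ge1$, since for $k=0$ we would have $E(u,1)\ge E(1/\rho,1)=\rho>1/U=E(U,0)$.

It remains to bound $v=U-u\in(0,1)$.
Put $\gamma=k(1+\rho)$, $n=U+k$ and $d=1-v$, so that $u+\ell=n+d$.
Multiplying $E(u,k+1)<E(U,k)$ by $(n+d)^2$ and simplifying gives
\begin{equation}\label{eq:v}
v+\rho<d^2\left(\frac1n+\frac\gamma{n^2}\right)+\frac{2d\gamma}{n}.
\end{equation}
The numbers $n_-=\alpha_k+k$ and $n_+=\beta_k+k$ are the roots of $\rho t^2-t+\gamma$.
With $w=\gamma/n_+\in(0,1)$, this gives
\[
\frac1{n_+}=\frac{\rho}{1-w},\qquad \rho\gamma=w(1-w),\qquad \alpha_k=\frac{\gamma}{1-w}-k=\frac{k(\rho+w)}{1-w}.
\]
Since $n>n_+$ and $d<1$, \eqref{eq:v} implies $v+\rho<\rho\frac{1+w}{1-w}+2(1-v)w$, that is,
\[
v(1+2w)<\frac{2w(1-w+\rho)}{1-w}.
\]
So $v<\alpha_k$ follows if $k(\rho+w)(1+2w)\ge2w(1-w+\rho)$.
For $k\ge2$, the left side is at least $2w+2\rho$, which suffices.
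For $k=1$, we have $\rho+\rho^2=w-w^2$, so $\rho\le w$.
The left side minus the right side is then $\rho-w+4w^2=3w^2-\rho^2>0$.
This proves \eqref{eq:claim}.

By \eqref{eq:EG} and \eqref{eq:claim}, every improving coalition has $G(u,\ell)<G(U,k)$.
A coalition blocking $\pi_1$ is improving, so its $k+1$ large members must all be singletons in $\pi_1$.
Hence $L\ge2k+1$.

Let $(u^*,k+1)$ be an improving coalition with the smallest $E$. It minimizes $E$ over all viable coalitions.
Put $v=U-u^*$, and let $j$ be the largest integer for which $(v,j)$ is viable.
Since $v<\alpha_k$, we have $j\le k$.
There are thus enough large parties to form a partition $\pi_2$ consisting of $(u^*,k+1)$, $(v,j)$ and singletons.

Suppose that $(u',\ell')$ blocks $\pi_2$.
It contains no small member of $(u^*,k+1)$, so $u'\le v<\alpha_k$, and viability gives $\ell'\le k$.
If $\ell'\ge1$, the interval $J_{\ell'-1}$ contains both $u'$ and $\alpha_k$, and so it contains $v$.
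In every case $\ell'\le j$.
Now \eqref{eq:mono} gives $E(u',\ell')\ge E(v,\ell')\ge E(v,j)$, so the small members do not gain.
Hence $\pi_2$ is in the core.
\end{proof}

\begin{Rem}
The partition $\pi_1$ has the form used by \citet{dka} for individual stability.
The proof shows that it can be blocked only when enough large parties are idle to serve the small parties that the blocking coalition leaves out.
\end{Rem}

\subsection{Arbitrary Sizes}

\begin{The}\label{thm:empty}
In the shared model with $\mu/\sigma^2=12$, five parties with $1,4,5,100,100$ samples have an empty core.
The core remains empty if any number of parties with $100$ samples is added.
\end{The}

\begin{table}[t]
\centering
\caption{Errors in Theorem~\ref{thm:empty}, rounded to the digits shown. For a coalition with $n$ samples in total, the entry of member $j$ is $\big(12n+\sum_{i\ne j}n_i^2+(n-n_j)^2\big)/n^2$. Entries marked $*$ are not needed.}\smallskip
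\label{tab:five}
\begin{tabular}{lccc|lcccc}
\toprule
Coalition & $a$ & $b$ & $c$ & Coalition & $a$ & $b$ & $c$ & $h$\\
\midrule
 & & & & $h$ & & & & 0.12000\\
$a$ & 12.000 & & & $ah$ & 2.079 & & & 0.11901\\
$b$ & & 3.000 & & $bh$ & & 1.964 & & 0.11834\\
$c$ & & & 2.400 & $ch$ & & & 1.928 & 0.11882\\
$ab$ & 3.680 & 2.480 & & $abh$ & 2.004 & 1.947 & & 0.11810\\
$ac$ & 3.389 & & 2.056 & $ach$ & 1.987 & & 1.911 & 0.11873\\
$bc$ & & 1.951 & 1.728 & $bch$ & & $*$ & $*$ & 0.12036\\
$abc$ & 2.420 & 1.820 & 1.620 & $abch$ & $*$ & $*$ & $*$ & 0.12083\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Call the first three parties $a,b,c$, and call the others hosts. Table~\ref{tab:five} lists the errors, with $h$ standing for any host.
Suppose that $\pi$ is in the core.
Every host has error at most $0.12$, its error alone.
In a coalition with two or more hosts, a host holds at most half of the data, so its error is at least $1/4$ by \eqref{eq:err}.
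Such coalitions are therefore excluded, and so are $bch$ and $abch$.

Suppose that $b$ and $c$ are together. Their coalition is $abc$ or $bc$, and some host $h$ is alone.
In the first case, $ah$ blocks.
In the second case, $a$ is alone or with one host, and $abh$ blocks, because $2.004<2.079$, $1.947<1.951$ and $0.11810<0.12$.

Suppose that $b$ and $c$ are apart. Then $c$ strictly prefers $bc$ to its coalition.
So does $b$, unless it is in a coalition $abh$. Hence $abh\in\pi$.
Let $h'$ be the host of $c$ if it has one, and a host that is alone otherwise.
Then $ach'$ blocks, because $1.987<2.004$, $1.911<1.928$ and $0.11873<0.11882$.
\end{proof}

The instance contains a cycle: $a$ leaves $b$ for $c$, then $c$ leaves $a$ for $b$, then $b$ leaves $c$ for $a$.
All the comparisons are strict, so the core stays empty under small changes of the parameters.
Replacing $a$ by many very small parties makes the cycle depend on a packing problem.

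\begin{The}\label{thm:hard}
Given the sizes $n_1,\dots,n_m$ and the ratio $\mu/\sigma^2$ as integers in binary, it is NP-hard to decide whether the core of the shared model is empty.
\end{The}

Appendix A contains the proof.

\begin{Rem}
These negative results depend on the size-proportional weights.
Suppose that a shared model uses weights proportional to $\omega_i=x_i/(1+x_i)$ instead.
The error of party $j$ becomes $1+(1-2\omega_j)/\sum_{i\in C}\omega_i$.
Parties with $x_j\ge1$ then never gain from company, and all other parties gain from every additional member.
Grouping the latter and leaving the former alone gives a core partition.
\end{Rem}

\section{Examples}
We illustrate Algorithm~\ref{alg:sip} on two instances with $\nu=0$. All values come directly from the formula for $f$.

For the five parties of Theorem~\ref{thm:empty}, the levels $g_1,\dots,g_5$ are approximately $1.937$, $1.869$, $1.786$, $0.893$ and $0$, and every $r_j$ equals $5$.
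These parties have no core partition in the shared model, yet with personalization the coalition of all five is in the core.

The coalition of all parties is not always the answer.
Take six parties with $x_j=1$ and two with $x_j=100$.
A small party has utility $205^2/20210\approx2.079$ when everyone is together, and $2.5$ when the six small parties are on their own.
The algorithm returns $[1,6]$ and $[7,8]$.

\section{Conclusion and Discussion}
We have determined whether size-weighted model averaging always admits a core partition.
With one interpolation weight per party it does, for all data sizes and all levels of aggregate noise, and such a partition can be computed in cubic time.
With a shared model it does for two sizes, but in general the core can be empty and deciding this is NP-hard.
Our reduction uses exponentially large sizes, so it does not exclude a pseudo-polynomial algorithm.
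For the shared model, we also leave open the case of exactly three sizes and the existence of individually stable partitions for arbitrary sizes.

\begin{thebibliography}{99}
\bibitem[Ballester(2004)]{ballester} C. Ballester. NP-completeness in hedonic games. \emph{Games and Economic Behavior}, 49(1), 2004.
\bibitem[Banerjee et al.(2001)]{banerjee} S. Banerjee, H. Konishi, and T. S\"onmez. Core in a simple coalition formation game. \emph{Social Choice and Welfare}, 18(1), 2001.
\bibitem[Bassily et al.(2026)]{bassily} R. Bassily, K. Donahue, D. Sen, A. Zhao, and J. Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357, 2026.
\bibitem[Blum et al.(2021)]{blum} A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. In \emph{ICML}, 2021.
\bibitem[Bogomolnaia and Jackson(2002)]{bj} A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38(2), 2002.
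\bibitem[Demange(2004)]{demange} G. Demange. On group stability in hierarchies and networks. \emph{Journal of Political Economy}, 112(4), 2004.
\bibitem[Donahue and Kleinberg(2021a)]{dka} K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In \emph{AAAI}, 2021.
\bibitem[Donahue and Kleinberg(2021b)]{dkb} K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. In \emph{NeurIPS}, 2021.
\bibitem[Gale and Shapley(1962)]{gs} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.
\bibitem[Garey and Johnson(1979)]{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. W. H. Freeman, 1979.
\bibitem[Greenberg and Weber(1986)]{gw} J. Greenberg and S. Weber. Strong Tiebout equilibrium under restricted preferences domain. \emph{Journal of Economic Theory}, 38(1), 1986.
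\bibitem[Hasan(2026)]{hasan} C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.
\bibitem[Igarashi and Elkind(2016)]{ie} A. Igarashi and E. Elkind. Hedonic games with graph-restricted communication. In \emph{AAMAS}, 2016.
\bibitem[Kang et al.(2019)]{kang} Y. Kang, Y. Liu, and W. Wang. Weighted distributed differential privacy ERM: Convex and non-convex. arXiv:1910.10308, 2019.
\bibitem[McMahan et al.(2017)]{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem[Ray Chaudhury et al.(2022)]{chaudhury} B. Ray Chaudhury, L. Li, M. Kang, B. Li, and R. Mehta. Fairness in federated learning via core-stability. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
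\section{Proof of Theorem~\ref{thm:hard}}

\subsection{The Construction}
The following version of \textsc{Partition} is NP-complete \citep[problem SP12]{gj}: given positive integers $a_1,\dots,a_{2k}$ with sum $2A$, decide whether some $k$ of them sum to $A$.
We construct a game whose core is empty exactly when the answer is yes.
It suffices to give rational normalized sizes of polynomial bit length.
Multiplying them by a common denominator $K$ and setting $\mu/\sigma^2=K$ then gives an integer instance.

Put
\[
P=8A^2,\qquad w_i=P+a_i,\qquad W=kP+A,\qquad \Phi=P^2(k^2+k)+2P(k+1)A+P .
\]
For $I\subseteq\{1,\dots,2k\}$, let $s(I)=\sum_{i\in I}w_i$ and $\phi(I)=s(I)^2+\sum_{i\in I}w_i^2$.
The $w_i$ sum to $2W$.
If $|I|=j$ and $\sum_{i\in I}a_i=\alpha$, then
\[
s(I)=jP+\alpha,\qquad \phi(I)=P^2(j^2+j)+2P(j+1)\alpha+e\quad\text{with } 0\le e\le P .
\]
Since $0\le\alpha\le2A<P$, each of the conditions $s(I)\le W$ and $\phi(I)\le\Phi$ holds exactly when $j<k$, or $j=k$ and $\alpha\le A$. Thus
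\begin{equation}\label{eq:cap}
\phi(I)\le\Phi\iff s(I)\le W,
\end{equation}
and the answer is yes if and only if $s(I)=W$ for some $I$.

Set
\[
\epsilon=\frac1{100W\Phi},\qquad \tau=2\epsilon W=\frac1{50\Phi}\le0.02,\qquad H=\frac1{4\epsilon^2\Phi}=2500W^2\Phi .
\]
The game has $2k+3$ \emph{hosts} of size $H$ and the following $2k+2$ \emph{light} parties:
\begin{itemize}
\item $2k$ \emph{items}, of sizes $\epsilon w_i$ and total size $\tau$;
\item a party $c$ of size $1/2$;
\item a party $b$, whose size $x_b\in[3/10,1/3]$ is chosen below.
\end{itemize}
The light parties have total size less than $1$.

Call $V_j(C)=2-\err_j(C)$ the value of $C$ to $j$.
By \eqref{eq:err}, if a set $T$ of light parties joins one host, a member of $T$ of size $x$ has value $\Psi(x,N_T,Q_T)$, where
\[
\Psi(x,M,q)=\frac{2M+2x-1}{H+M}-\frac{M^2+q}{(H+M)^2}.
\]
On $[0,1]^3$ we have
\begin{equation}\label{eq:psi}
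|\Psi|\le\frac4H,\qquad
\partial_M\Psi\ge\frac2{H+M}-\frac5{(H+M)^2}\ge\frac1H,\qquad
-\frac1{H^2}\le\partial_q\Psi<0 .
\end{equation}
The items contribute at most $\tau^2$ to $q$, and the choice of $H$ ensures that
\begin{equation}\label{eq:small}
\frac{\tau^2}{H^2}\le\frac{\epsilon}{8H}.
\end{equation}

To choose $x_b$, consider
\[
F(x)=\frac{2x^2+x-1/2}{(x+1/2)^2}-\Psi\big(x,\ x+\epsilon(W+\tfrac12),\ x^2\big).
\]
The first term is $V_b(\{b,c\})$ when $x_b=x$.
It equals $-1/32$ at $3/10$ and $2/25$ at $1/3$, so $F(3/10)<0<F(1/3)$ by \eqref{eq:psi}.
Also $|F'|\le5$ on this interval.
Bisection therefore finds, in polynomial time, a rational $x_b$ with
\begin{equation}\label{eq:tie}
|F(x_b)|\le\frac{\epsilon}{4H}.
\end{equation}

\subsection{The Preferences}
Call a non-empty set of light parties \emph{admissible} if it does not contain $c$, or if it is $I+c$ for a set $I$ of items with $s(I)\le W$.
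A set is \emph{hosted} if it forms a coalition with exactly one host.

\emph{Fact 1. A host strictly prefers joining an admissible set to being alone. It strictly prefers being alone to every other coalition with at least two members.}

With two or more hosts, its error is at least $1/4>1/H$.
For a set of light parties with $N=M$ and $Q=q$, Lemma~\ref{lem:merge} shows that its gain has the sign of
\[
D=M-q-M^2+M^2/H .
\]
If the set avoids $c$, then $M<1/2$ and $D>M-2M^2>0$.
If it contains $b$ and $c$, then $M\ge0.8$ and $q\ge0.34$, so $D\le0.16-0.34+1/H<0$.
If it is $I+c$, then
\[
D=\epsilon^2\big(\Phi(1+2\epsilon s(I))^2-\phi(I)\big).
\]
This is positive for $I=\emptyset$.
For $I\ne\emptyset$, we have $\Phi<\Phi(1+2\epsilon s(I))^2\le\Phi+8\tau\Phi<\Phi+1$.
As $\phi(I)$ and $\Phi$ are integers, \eqref{eq:cap} proves the fact.

\emph{Fact 2. A light party ranks the hosted admissible sets containing it first by larger $N$ and then by smaller $Q$.}

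If two admissible sets have different intersections with $\{b,c\}$, their values of $N$ differ by more than $0.1$, and their values of $Q$ differ by at most $1$.
If they have the same intersection, their values of $N$ are equal or differ by at least $\epsilon$, and their values of $Q$ differ by at most $\tau^2$.
In both cases, the fact follows from \eqref{eq:psi} and \eqref{eq:small}.

\emph{Fact 3. An item strictly prefers every hosted set containing it to every coalition without a host. The parties $b$ and $c$ strictly prefer being hosted to being alone. Party $c$ strictly prefers $\{b,c\}$ to being hosted.}

In a coalition $C$ without a host, an item of size $x$ has value $(2x-1+N_C-Q_C/N_C)/N_C$.
Separating the pairs that involve an item gives
\[
N_C-\frac{Q_C}{N_C}=\frac1{N_C}\sum_{\substack{i,l\in C\\ i\ne l}}x_ix_l\le\frac{x_b}{x_b+1/2}+2\tau\le0.44 .
\]
Since $x\le0.02$ and $N_C<1$, the value is below $-1/2$.
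Alone, $b$ has value at most $-1$ and $c$ has value $0$.
When hosted, $c$ has value $\Psi(\frac12,M,q)>0$, because $M\ge1/2$.
Finally, $V_c(\{b,c\})=x_b/(x_b+1/2)^2>0.4$.
The fact follows from $|\Psi|\le4/H$.

\emph{Fact 4. For a set $J$ of items, $b$ strictly prefers $\{b,c\}$ to the hosted set $J+b$ if $s(J)\le W$. It has the opposite strict preference if $s(J)\ge W+1$.}

Let $\Psi^*=\Psi(x_b,x_b+\epsilon(W+\frac12),x_b^2)$.
By \eqref{eq:psi} and \eqref{eq:small}, the hosted value is at most $\Psi^*-\epsilon/(2H)$ in the first case and at least $\Psi^*+3\epsilon/(8H)$ in the second.
By \eqref{eq:tie}, $V_b(\{b,c\})$ is within $\epsilon/(4H)$ of $\Psi^*$.

\subsection{Correctness of the Reduction}
Choose $I^*$ to maximize $s(I)$ subject to $s(I)\le W$, breaking ties by smallest $\sum_{i\in I}w_i^2$.
Let $J^*$ be the set of remaining items.
By Fact 2, no admissible set is ranked above $I^*+c$.

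Suppose that the answer is no, so that $s(J^*)\ge W+1$.
Give one host to $I^*+c$ and one to $J^*+b$, and leave the other hosts alone.
By Fact 1, a blocking coalition with a host consists of that host and an admissible set.
This set contains no member of $I^*+c$, so it is a subset of $J^*+b$, and by Fact 2 its members do not gain.
By Fact 3, a blocking coalition without a host can only be $\{b,c\}$, and by Fact 4, $b$ does not gain there.
So this partition is in the core.

Suppose that the answer is yes, so that $s(I^*)=W$, and suppose that $\pi$ is in the core.
By Fact 1, each host is alone or with an admissible set.
There are more hosts than light parties, so some host $h$ is alone.
Every item is hosted, since otherwise it would block together with $h$, by Facts 1 and 3.

If $\{b,c\}\in\pi$, then $b$, $h$ and all the items form a blocking coalition, by Facts 1, 2 and 4.
So each of $b$ and $c$ is alone or hosted.
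Party $c$ must be hosted together with a set $I$ of items with $s(I)=W$, since otherwise $I^*+c+h$ blocks, by Facts 1--3.
Consequently $b$ is alone, or is hosted together with a set $J$ of items with $s(J)\le W$.
By Facts 3 and 4, both $b$ and $c$ strictly prefer $\{b,c\}$, a contradiction.
Hence the core is empty. \qed

\end{document}
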